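\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\title{Overriding Chance: A Short Proof for\\ Sure-Almost-Sure Parity Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a finite turn-based stochastic game, Player~0 may be asked to satisfy one
parity condition on every play and a second one with probability~1.
Chatterjee and Piterman proved that these games are determined, that the
opponent needs no memory, and that deciding whether Player~0 wins is
coNP-complete, whether she has finite or infinite memory. We give a simpler
proof. For infinite memory, we let the opponent override any random move, and
we waive the second condition if he does so infinitely often. Player~0 wins
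the original game exactly when she wins both conditions almost surely in the
new one. The argument rests on a counting rule and the Borel--Cantelli lemma.
For finite memory, we verify a variant of a classical gadget by inspecting
strongly connected graphs. Both cases become polynomial reductions to
non-stochastic games with two parity conditions. We also derive the
NP\,$\cap$\,coNP bound for Markov decision processes with finite memory, and
the same complexity bounds when the second condition must hold limit-surely.
\end{abstract}

\section{Introduction}

\paragraph{Stochastic games and winning criteria.}
A turn-based stochastic game describes a controller (Player~0) facing an
adversary (Player~1) and chance. Without the adversary it is a Markov decision
process (MDP). The controller can try to enforce a parity condition
\emph{surely} (on all plays), \emph{almost surely} (with probability~1), or
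\emph{limit-surely} (with probability as close to~1 as desired).

\paragraph{Combining criteria.}
Beyond worst-case synthesis~\cite{BFRR} asks for one strategy that meets both
an absolute and a probabilistic requirement. In a \emph{sure-almost-sure} (SAS)
game, one parity condition must hold surely and another almost surely. In a
\emph{sure-limit-sure} (SLS) game, the second must hold limit-surely. The
difficulty is that plays of probability~0 matter for only one of the two
conditions. As a result, winning can require infinite memory, even in an
MDP~\cite{BRR}.

\paragraph{Previous results and proofs.}
Berthon, Randour and Raskin~\cite{BRR} placed SAS MDPs in NP\,$\cap$\,coNP by
analysing special end components. Chatterjee and Piterman~\cite{CP} showed that
SAS games are coNP-complete, for general and for finite-memory strategies.
Their proof has four parts. Determinacy adapts Martin's argument for Blackwell
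games~\cite{Martin}. An induction on the choices of Player~1 shows that he needs
no memory. The MDP left by fixing his strategy is then solved separately.
Finally, the finite-memory case uses the gadget of~\cite{CJH} and translations
between two kinds of ranking functions. Doyen and Guha~\cite{DG} later gave a
recursive algorithm for general strategies. It is based on characterisations of
the two winning regions, and builds strategies that switch between almost-sure
and sure play.

\paragraph{Our results.}
We reprove the theorem of Chatterjee and Piterman (Theorem~\ref{thm:main}) in
two steps.
\begin{enumerate}
\item We reduce SAS winning with general strategies to ordinary almost-sure
winning, in a game at most three times as large where Player~1 may override
chance. Player~0 uses this game by pretending that runs of bad luck were
overrides. She can do so in such a way that \emph{every} play looks fair, while
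almost surely she pretends only finitely often.
\item One gadget lemma removes chance, both from this game and from SAS games
with finite memory.
\end{enumerate}
Determinacy, memoryless strategies for Player~1 and the complexity bounds are
then inherited together from non-stochastic games. The proof has no recursion
on subgames, no induction on choices, no rankings and no separate analysis of
SAS MDPs. It also gives a polynomial reduction for general strategies, which
\cite{CP} provides only for finite memory. Section~\ref{sec:games} contains the
whole proof. Sections~\ref{sec:mdp} and~\ref{sec:sls} derive the results
of~\cite{CP} on finite-memory MDPs and on SLS games; see
Table~\ref{tab:results}.

\begin{table}[ht]
\centering
\begin{tabular}{llll}
\hline
Model & Strategies & Complexity & Non-stochastic game for SAS\\
\hline
Game & general & coNP-complete & two parity conditions, size $O(nd_sd_{as})$\\
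Game & finite-memory & coNP-complete & two parity conditions, size $O(nd_{as})$\\
MDP & finite-memory & NP\,$\cap$\,coNP & one parity condition, size $O(nd_sd_{as})$\\
\hline
\end{tabular}
\caption{Results proved here. The complexity column covers SAS and SLS winning.
Size counts configurations; $n$ is the input size in this sense, and
$d_s,d_{as}$ are the indices.}
\label{tab:results}
\end{table}

\paragraph{Related works.}
We have not found the override game or its simulation in the literature. The
other ingredients have clear precedents. Rounds of growing length with summable
failure probabilities appear in~\cite{BRR} and~\cite{DG}. Our gadget is that of
Chatterjee, Jurdzi\'nski and Henzinger~\cite{CJH}, with Player~0 moving first.
Its analysis is in the spirit of the work of Chatterjee, de~Alfaro and Henzinger
on stochastic Streett games~\cite{CAH}. Replacing randomness by fairness is a
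classical idea; see~\cite{BMMSS}. Yamauchi and Tei~\cite{YT} study probability
thresholds under sure constraints for pure finite-memory strategies.

\section{Background}

\paragraph{Games.}
A \emph{game} $G=(V,(V_0,V_1,V_p),E,\kappa)$ is a finite graph in which every
configuration has a successor. Player~$i$ moves at $V_i$. At $u\in V_p$ the
successor is drawn from a distribution $\kappa(u)$ whose support is the set of
successors of $u$. The game is an \emph{MDP} if $V_1=\emptyset$, and
\emph{non-stochastic} if $V_p=\emptyset$. We write $n=|V|$, and $\delta$ for the
least positive transition probability ($\delta=1$ if $V_p=\emptyset$). A priority
function $\alpha:V\to\{0,\dots,d\}$ defines a \emph{parity condition} of
\emph{index} $d$: the least priority seen infinitely often must be even. As
usual, we assume $1\le d\le n$ in the input.

\paragraph{Strategies.}
Strategies may use the whole history and may randomise; those that do not
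randomise are \emph{pure}. A play is \emph{consistent} with a strategy if the
strategy gives positive probability to each move of its owner. A strategy has
\emph{finite memory} if its choices depend only on the \emph{state} of a finite
deterministic automaton that reads the history. We let the state include the
current configuration, and call the state stochastic if this configuration is.
The strategy is \emph{memoryless} if the configuration alone suffices.

Fix an initial configuration and a finite-memory strategy $\sigma$ of Player~0.
Its \emph{state graph} consists of the reachable states, with an edge for each
move consistent with $\sigma$. The plays of $\sigma$ are the infinite paths from
the initial state. Such a play is \emph{fair} if, whenever it visits a
stochastic state infinitely often, it takes each edge out of that state
infinitely often. Each visit takes a given edge with probability at least
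$\delta$, so the play is almost surely fair whatever Player~1 does.

\paragraph{Sure-almost-sure winning.}
An \emph{SAS game} has parity conditions $W_s,W_{as}$, with priority functions
$\alpha_s,\alpha_{as}$ and indices $d_s,d_{as}$. A strategy $\sigma$ of Player~0
\emph{wins against} a strategy $\pi$ of Player~1 from $v$ if all plays from $v$
consistent with both lie in $W_s$, and $W_{as}$ has probability~1. Otherwise
$\pi$ \emph{spoils} $\sigma$. Player~0 \emph{wins} from $v$ if one strategy wins
against every $\pi$.

We use the following standard results. SCC means strongly connected component.

\begin{theorem}[\cite{Zielonka,CHP}]\label{thm:det}
Consider a non-stochastic game in which Player~0 must satisfy two parity
conditions. From each configuration of her winning region she wins with a pure
finite-memory strategy. One pure memoryless strategy of Player~1 wins from all
other configurations. Deciding whether she wins is coNP-complete. With a single
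parity condition, both players have pure memoryless strategies that win on
their whole regions, and the problem is in NP\,$\cap$\,coNP.
\end{theorem}

\begin{theorem}[{\cite[Chapter 10]{BK}}]\label{thm:mc}
A finite Markov chain almost surely enters a bottom SCC and visits all its
states infinitely often. In a finite MDP, the supremum probability of an
$\omega$-regular condition is attained by a finite-memory strategy. For
reachability it is attained by a memoryless strategy, and the configurations
where it equals~1 are computable in polynomial time.
\end{theorem}

\section{Sure-Almost-Sure Parity Games}\label{sec:games}

\begin{theorem}\label{thm:main}
Let $G$ be an SAS game. Allow Player~0 either all strategies or only the
finite-memory ones. In both cases the following hold.
\begin{enumerate}
\item Player~1 has a pure memoryless strategy that spoils every allowed strategy,
from every configuration from which Player~0 does not win. In particular, the
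game is determined.
\item Deciding whether Player~0 wins from $v$ reduces in polynomial time to a
non-stochastic game with two parity conditions of indices $d_s$ and $d_{as}$.
That game has $O(nd_sd_{as})$ configurations for general strategies and
$O(nd_{as})$ for finite memory.
\item Deciding whether Player~0 wins is coNP-complete, and deciding whether
Player~1 wins is NP-complete.
\end{enumerate}
\end{theorem}

The theorem follows from the lemmas of the next two subsections.

\subsection{General Winning}

We reduce to almost-sure winning, which the next lemma describes. It is a form
of a result of~\cite{CAH}. We reprove it in Section~\ref{sec:finite},
independently of the present subsection.

\begin{lemma}\label{lem:as}
In a game with parity conditions $W_1,W_2$, the configurations split into sets
$A$ and $B$ as follows. From each $v\in A$, Player~0 has a pure finite-memory
strategy all of whose fair plays lie in $W_1\cap W_2$. Player~1 has a pure
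memoryless strategy against which, from each $v\in B$, the supremum probability
of $W_1\cap W_2$ is less than~1.
\end{lemma}

The \emph{override game} $G^*$ is obtained from $G$ as follows.
\begin{itemize}
\item Each $u\in V_p$ is given to Player~1, and its successors are replaced by
two new configurations $u^c$ and $u^o$.
\item The configuration $u^c$ is stochastic, with distribution $\kappa(u)$. At
$u^o$, Player~1 picks one of the old successors of $u$. A visit to $u^o$ is an
\emph{override}.
\item Both inherit the priorities of $u$, except that $\alpha_{as}(u^o)=0$.
\end{itemize}
Erasing the new configurations turns a play $\rho^*$ of $G^*$ into a play $\rho$
of $G$. The conditions $W^*_s,W^*_{as}$ of $G^*$ satisfy
\begin{equation}\label{eq:erase}
\begin{aligned}
\rho^*\in W_s^* &\iff \rho\in W_s,\\
\rho^*\in W_{as}^* &\iff \rho\in W_{as}\text{ or $\rho^*$ has infinitely many overrides}.
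\end{aligned}
\end{equation}
Let $A,B$ be the sets given by Lemma~\ref{lem:as} for $G^*$ and these two
conditions.

\begin{lemma}\label{lem:zero}
Player~0 wins $G$ from every $v\in A\cap V$.
\end{lemma}

\begin{proof}
Let $\tau$ be her strategy in $G^*$ from Lemma~\ref{lem:as}. While playing $G$,
she maintains a \emph{shadow} play in $G^*$ whose erasure is the real play, and
moves as $\tau$ does in the shadow. When chance moves from $u$ to $w$, she must
record this either as a chance move $u\,u^c\,w$ or as an override $u\,u^o\,w$.
Both are consistent with $\tau$.

Let $x$ be the state of $\tau$ that the shadow would reach by moving to $u^c$.
We say that $w$ is \emph{drawn at $x$}. Separately for each $x$, cut the draws at
$x$ into rounds $1,2,\dots$, where a round ends as soon as every successor of
$u$ has been drawn in it. The rule is:
\begin{quote}
\emph{In round $j$, the first $j$ occurrences of each successor are recorded as
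chance moves. Any further occurrences are recorded as overrides.}
\end{quote}

\emph{Every shadow is fair.} The shadow visits $x$ exactly when a draw at $x$ is
recorded as a chance move, which happens at most $jn$ times in round $j$. So if
it visits $x$ infinitely often, infinitely many rounds at $x$ are completed. In
each of them, every successor is recorded as a chance move at least once.

Thus every shadow lies in $W^*_s\cap W^*_{as}$. By~\eqref{eq:erase}, every real
play lies in $W_s$, and it lies in $W_{as}$ if its shadow has finitely many
overrides.

\emph{Almost surely there are finitely many overrides.} Fix any strategy of
Player~1. Given the past, a draw yields a given successor with probability at
least $\delta$. A round with more than $\ell$ draws misses some successor in its
first $\ell$ draws, so
\begin{equation}\label{eq:tail}
\Pr[\text{round $j$ at $x$ has more than $\ell$ draws}]\le n(1-\delta)^\ell .
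\end{equation}
Letting $\ell\to\infty$ shows that almost surely every round has finitely many
draws. An override in round $j$ requires more than $j$ draws, and
$\sum_j n(1-\delta)^j<\infty$. By the Borel--Cantelli lemma, almost surely only
finitely many rounds at $x$ contain an override. There are finitely many states
$x$, so the claim follows.
\end{proof}

\begin{lemma}\label{lem:one}
Player~1 has a pure memoryless strategy in $G$ that spoils every strategy of
Player~0 from every $v\in B\cap V$.
\end{lemma}

\begin{proof}
Let $\pi^*$ be his strategy in $G^*$ from Lemma~\ref{lem:as}. Let $\pi$ be its
restriction to $V_1$, and let $O\subseteq V_p$ be the set where it overrides.
Suppose that $\sigma$ wins against $\pi$ from $v$. Let $\sigma^*$ play in $G^*$
by applying $\sigma$ to the erased history. Every play consistent with
$\sigma^*,\pi^*$ erases to a play consistent with $\sigma,\pi$, and so lies in
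$W_s^*$.

If such a play violates $W_{as}^*$, then it has a prefix $h^*$, ending in $V$,
from whose end onwards it avoids $O$, and its erasure violates $W_{as}$. Fix
$h^*$ and let $h$ be its erasure. Outside $O$ the two games evolve with the same
probabilities. So the probability of this event given $h^*$ is at most the
probability that $\sigma,\pi$ violate $W_{as}$ given $h$. The latter is~0,
because $h$ has positive probability under $\sigma,\pi$. There are countably
many prefixes $h^*$. Hence $\sigma^*$ satisfies $W_s^*\cap W_{as}^*$ almost
surely against $\pi^*$, contradicting $v\in B$.
\end{proof}

\begin{example}
The following MDP, after~\cite{BRR}, requires infinite memory. From $a$,
Player~0 moves to $b$ or $e$. From $b$, chance moves to $a$ or $c$. Both $c$ and
$e$ lead to $a$. She must surely visit $\{c,e\}$ infinitely often, and almost
surely visit $e$ finitely often. In $G^*$ finite memory suffices: she visits $e$
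once after each override, and otherwise chooses $b$. The rule of
Lemma~\ref{lem:zero} supplies the unbounded counters needed in $G$.
\end{example}

\subsection{Winning with Finite Memory}\label{sec:finite}

One construction handles both finite-memory SAS winning and Lemma~\ref{lem:as}.
Let $G$ have parity conditions $W_1,W_2$, with priority functions $\alpha_i$ and
indices $d_i$. Let $I\subseteq\{1,2\}$ be nonempty. We say that $\sigma$
\emph{$I$-wins} against $\pi$ if, against $\pi$, it satisfies $W_i$ almost surely
for $i\in I$ and surely for $i\notin I$.

A \emph{bid} is a tuple $k=(k_i)_{i\in I}$ of even numbers with $0\le k_i\le d_i$.
The non-stochastic game $H(G,I)$ replaces the move at each $u\in V_p$ by the
following exchange, using three new configurations per bid.
\begin{itemize}
\item Player~0 chooses a bid $k$. Player~1 then \emph{yields} or \emph{takes}.
\item If he yields, she picks the successor of $u$, and condition $i$ sees
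priority $k_i+1$ for each $i\in I$.
\item If he takes, he picks the successor of $u$, and condition $i$ sees priority
$k_i$ for each $i\in I$.
\end{itemize}
All other priorities of the new configurations are those of $u$. Player~0 must
satisfy both conditions in $H(G,I)$.

\begin{lemma}\label{lem:gadget}
Let $v\in V$ and $H=H(G,I)$.
\begin{enumerate}
\item[(a)] If Player~0 wins $H$ from $v$, she has a pure finite-memory strategy
from $v$ in $G$ whose plays all satisfy $W_i$ for $i\notin I$, and whose fair
plays satisfy both conditions.
\item[(b)] If a pure memoryless strategy $\pi'$ of Player~1 wins $H$ from $v$,
then no finite-memory strategy $I$-wins from $v$ against its restriction $\pi$
to $V_1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $\tau'$ be a pure finite-memory winning strategy in $H$. Player~0 follows
it in a shadow play. At a stochastic configuration, $\tau'$ determines a bid and
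the successor she would pick after a yield. She records a yield if chance picks
that successor, and a take otherwise. This defines a pure finite-memory strategy
in $G$. Each of its stochastic states has a bid and one \emph{yield edge}. Every
play has a shadow that wins $H$, so it satisfies $W_i$ for $i\notin I$.

Suppose that a fair play violates $W_i$ for some $i\in I$. The states and edges
it uses infinitely often form a strongly connected graph $D$. By fairness, $D$
contains the yield edge of each of its stochastic states. Define the
\emph{weight} of a state as its $\alpha_i$-priority or, if it is stochastic with
bid $k$, as the minimum of that priority and $k_i+1$. The least
$\alpha_i$-priority in $D$ is odd, so the least weight $c$ in $D$ is odd.

Form a play that reaches $D$ and then repeats the following forever. Follow a
shortest path in $D$ to a state of weight $c$, and leave that state within $D$,
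by its yield edge if it is stochastic. In this part, takes occur only at states
of weight greater than $c$, where $k_i\ge c$. So the least priority that
condition $i$ sees infinitely often in the shadow is $c$. This contradicts the
choice of $\tau'$.

(b) Suppose that a finite-memory strategy $\sigma$ $I$-wins against $\pi$. Prune
its state graph as follows. At configurations of Player~1, keep only the edge
chosen by $\pi$. At stochastic states, keep the edges that Player~0 can obtain
against $\pi'$ by some bid. She can realise every remaining path in $H$ against
$\pi'$. Every remaining infinite path from the initial state is consistent with
$\sigma,\pi$, and so satisfies $W_i$ for $i\notin I$. Let $D$ be a reachable
bottom SCC of the pruned graph. It suffices to show that, after moving to $D$,
she can stay there and satisfy the conditions $i\in I$ of $H$, since then $\pi'$
is not winning.

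If $\pi'$ takes the all-zero bid at some state of $D$, she repeats a cycle
through the resulting edge, using that bid there. Each condition $i\in I$ then
sees priority~0 infinitely often.

Otherwise $\pi'$ yields to the all-zero bid throughout $D$, so no stochastic edge
out of a state of $D$ was pruned. Thus $D$ is a reachable bottom SCC of the
Markov chain of $\sigma,\pi$. For each $i\in I$, the least $\alpha_i$-priority
$k_i$ in $D$ is therefore even. Player~0 always bids $(k_i)_{i\in I}$, and heads
for the states of $D$ in cyclic order along shortest paths. The play stays in
$D$, and condition $i$ sees no priority below $k_i$. If Player~1 takes infinitely
often, condition $i$ sees $k_i$ infinitely often. If not, she visits every state
of $D$ infinitely often, with the same result.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:as}]
Take $I=\{1,2\}$, and let $A$ and $B$ be the parts of $V$ won by Player~0 and
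Player~1 in $H(G,I)$. Apply Theorem~\ref{thm:det} and Lemma~\ref{lem:gadget}.
From $v\in B$, no finite-memory strategy achieves probability~1 against $\pi$.
Fixing $\pi$ leaves a finite MDP, so the supremum over all strategies is less
than~1 by Theorem~\ref{thm:mc}.
\end{proof}

\subsection{Determinacy and Complexity}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Number the sure condition~1 and the almost-sure condition~2. Let
$H=H(G^*,\{1,2\})$ for general strategies, and $H=H(G,\{2\})$ for finite memory.
If Player~0 wins $H$ from $v\in V$, she wins $G$ from $v$. This is
Lemma~\ref{lem:zero} in the first case. In the second it is
Lemma~\ref{lem:gadget}(a), since plays are almost surely fair. From all other
$v\in V$, one pure memoryless strategy spoils every allowed strategy, by
Lemma~\ref{lem:one} in the first case and by Theorem~\ref{thm:det} and
Lemma~\ref{lem:gadget}(b) in the second. This proves part~1 and the correctness
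of the reduction.

The sizes in part~2 follow by counting bids. A priority $d_i+1$ in the gadget of
$u$ can be lowered to $d_i$, because it is always accompanied by
$\alpha_i(u)\le d_i$. So the indices are preserved.

Membership in coNP follows from Theorem~\ref{thm:det}. So does hardness, because
$H=G$ when $V_p=\emptyset$. By part~1, the problem for Player~1 is the
complement.
\end{proof}

\begin{remark}
Doyen and Guha~\cite[Theorem 1]{DG} turn two parity conditions into one, with
polynomial blow-up if either index is fixed. Since our reduction preserves the
indices, it recovers their NP\,$\cap$\,coNP bound for that case.
\end{remark}

\section{Sure-Almost-Sure MDPs}\label{sec:mdp}

For MDPs with finite memory, one parity condition is enough.

\begin{theorem}\label{thm:mdp}
Deciding whether Player~0 wins an SAS MDP with finite memory reduces in
polynomial time to a non-stochastic parity game with $O(nd_sd_{as})$
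configurations and index at most $d_s+1$. The problem is therefore in
NP\,$\cap$\,coNP.
\end{theorem}

The proof, in Appendix~\ref{app:mdp}, follows the route of~\cite{CP}, with
Theorem~\ref{thm:main} as its middle step.

\section{Sure-Limit-Sure Parity Games}\label{sec:sls}

An \emph{SLS game} has parity conditions $W_s$ and $W_{ls}$. Player~0 wins from
$v$ if, for every $\varepsilon>0$, she has an allowed strategy that satisfies
$W_s$ surely and $W_{ls}$ with probability at least $1-\varepsilon$ against every
strategy of Player~1.

\begin{theorem}\label{thm:sls}
Allow Player~0 either all strategies or only the finite-memory ones. In both
cases, deciding whether she wins an SLS game is coNP-complete. Moreover, Player~1
has a pure memoryless strategy and there is an $\varepsilon>0$ with the following
property. From each configuration where she does not win, every allowed strategy
played against his either has a play outside $W_s$ or satisfies $W_{ls}$ with
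probability at most $1-\varepsilon$. For MDPs with finite memory, the problem is
in NP\,$\cap$\,coNP.
\end{theorem}

As in~\cite{BRR,CP}, Player~0 falls back on a surely winning strategy when she
has been unlucky for too long. In Appendix~\ref{app:sls} we combine this idea
with Section~\ref{sec:games}. After one parity game has been solved, each case
reduces to a non-stochastic game with two parity conditions.

\section{Conclusions}

With unbounded memory, a sure requirement amounts to letting the opponent
override chance, at the price of the almost-sure requirement if he does so
infinitely often. This equivalence and one gadget lemma give determinacy,
memoryless spoiling strategies and coNP-completeness for SAS parity games. We
have not addressed general probability thresholds with unrestricted memory, a
question left open in~\cite{DG}.

\appendix
\section{Appendix}

\subsection{Proofs from Section~\ref{sec:mdp}}\label{app:mdp}

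\begin{proof}[Proof of Theorem~\ref{thm:mdp}]
Build an MDP $G'$ from an initial copy of $G$ and a copy $G_b$ for each even
$b\le d_{as}$. Whenever the play is about to enter a configuration $u$ of the
initial copy, Player~0 may instead jump to $u$ in some $G_b$. Sure priorities are
inherited, and the configuration offering the jump has that of $u$. In $G_b$,
configurations with $\alpha_{as}<b$ become sinks of sure priority~1. The
almost-sure condition of $G'$ has index~1: it asks for infinitely many visits to
the configurations with $\alpha_{as}=b$ in a copy $G_b$.

Suppose that a finite-memory strategy wins $G$. In $G'$, Player~0 follows it and
jumps on entering a bottom SCC of its Markov chain. She chooses $b$ to be the
least $\alpha_{as}$-priority there, which is even. This wins $G'$. Conversely, if
she wins $G'$ with finite memory, Lemma~\ref{lem:gadget} gives a pure
finite-memory winning strategy. It never reaches a sink, so it projects to a
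finite-memory winning strategy in $G$.

Theorem~\ref{thm:main} turns $G'$ into a non-stochastic game with $O(nd_{as})$
configurations and indices $d_s$ and~1. Its second condition asks for infinitely
many visits to a set $F$. Add a register holding the least sure priority seen
since the previous visit to $F$. At each visit to $F$, emit this value and reset
the register. At all other steps, emit the least odd number that is at least
$d_s$. The emitted sequence satisfies the parity condition exactly when the play
satisfies both conditions.
\end{proof}

\subsection{Proofs from Section~\ref{sec:sls}}\label{app:sls}

\begin{proof}[Proof of Theorem~\ref{thm:sls}]
Give $V_p$ to Player~1 and solve the parity game for $W_s$. Let $Z$ be the
winning region of Player~0, and $\zeta$ her memoryless winning strategy. Neither
Player~1 nor chance can leave $Z$, so $Z$ induces a game $G_Z$. Outside $Z$, we
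let Player~1 use his memoryless winning strategy, restricted to $V_1$. A strategy
of Player~0 that satisfies $W_s$ surely against him must then start and stay in
$Z$. It remains to treat $v\in Z$ in $G_Z$.

\emph{General strategies.} Apply Lemma~\ref{lem:as} to $G_Z$ with
$W_s,W_{ls}$. For $v\in B$, the lemma provides the required strategy of Player~1.
For $v\in A$, let $\tau$ be the strategy it provides for Player~0. Cut the draws
at each stochastic state of $\tau$ into rounds as in Lemma~\ref{lem:zero}, now
numbered from $j_0$. She plays $\tau$ until some round $j$ exceeds $j$ draws, and
then plays $\zeta$ forever. Plays with a switch satisfy $W_s$. Plays without one
are fair, and so satisfy both conditions. By~\eqref{eq:tail}, the probability of
a switch tends to~0 as $j_0\to\infty$.

\emph{Finite memory.} Form an SAS game $G^\circ$ from $G_Z$, with $W_{ls}$ as its
almost-sure condition. Raise all priorities by~2. At each stochastic
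configuration, Player~0 either lets chance move or makes a \emph{special bid}. If
Player~1 yields, she picks the successor and both conditions see priority~1. If
he takes, he picks the successor and both see priority~0. We claim that, with
finite memory, she wins the SLS game from $v$ exactly when she wins $G^\circ$
from $v$.

Suppose that she wins $G^\circ$. By Lemma~\ref{lem:gadget}, she has a pure
strategy $\tau$ with finitely many states, say $N$, whose plays satisfy the sure
condition and whose fair plays satisfy both. She follows $\tau$ in a shadow play,
recording special bids as in the proof of Lemma~\ref{lem:gadget}(a). Given the
past, each is recorded as a yield with probability at least $\delta$. If $N$
successive special bids were yielded and another followed, two of them would be
made in the same state. This would close a cycle of least sure priority~1, which
is impossible. Hence more than $\ell N$ special bids occur with probability at
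most $(1-\delta^N)^\ell$. She switches to $\zeta$ in that event, which needs only
finite memory. A play without a switch has finitely many special bids. So it
satisfies $W_s$, and it satisfies $W_{ls}$ unless its shadow is unfair, which has
probability~0. Taking $\ell$ large proves that she wins.

Suppose that she does not win $G^\circ$, and let $\pi^\circ$ be the memoryless
strategy of Theorem~\ref{thm:main}. Let $\pi$ be its restriction to $V_1$, and
let $T$ be the set of configurations where it takes the special bid. Let $\Gamma$
be the graph of $G_Z$ with only his chosen edges kept at $V_1$ and at $T$. By
always bidding, she can realise any path of $\Gamma$ against $\pi^\circ$. No
cycle of $\Gamma$ reachable from $v$ meets $T$, since repeating it would win
against $\pi^\circ$. So a path of $\Gamma$ from $v$ visits $T$ at most $n$ times.
Consequently, whatever she does in $G_Z$, the play against $\pi$ is a path of
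$\Gamma$ with probability at least $\delta^n$.

Now suppose that a finite-memory strategy $\sigma$, against $\pi$, satisfies
$W_s$ surely and $W_{ls}$ with probability greater than $1-\delta^n$. Then some
path of $\Gamma$ consistent with $\sigma$ leads to a bottom SCC of the Markov
chain of $\sigma,\pi$ whose least $W_{ls}$-priority is even. In $G^\circ$ she can
bid her way along this path and then follow $\sigma$ without bidding. This
finite-memory strategy wins against $\pi^\circ$, a contradiction. The claim
follows, with $\pi$ and $\varepsilon=\delta^n$ as witnesses.

\emph{Complexity.} To certify that Player~0 loses, guess $Z$ together with the
two memoryless strategies that confirm it. If $v\in Z$, also guess a certificate
that she loses the non-stochastic game obtained from $G_Z$ by
Lemma~\ref{lem:gadget}, or from $G^\circ$ by Theorem~\ref{thm:main}. This gives
membership in coNP. When $V_p=\emptyset$, Theorem~\ref{thm:det} shows that SLS
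winning is the same as winning $W_s\cap W_{ls}$, which gives hardness.

\emph{MDPs.} Let $S\subseteq Z$ be the finite-memory SAS winning region for
$W_s,W_{ls}$. We claim that she wins the SLS MDP from $v\in Z$ with finite memory
exactly when she can reach $S$ almost surely in $G_Z$. If she can, she tries to
do so for a large fixed number of steps. She switches to an SAS winning strategy
on reaching $S$, and to $\zeta$ if time runs out. Conversely, consider a
finite-memory strategy that satisfies $W_s$ surely. Every reachable bottom SCC of
its Markov chain that satisfies $W_{ls}$ has all its configurations in $S$. So if
she wins, the supremum probability of reaching $S$ in $G_Z$ is~1, and it is
attained by Theorem~\ref{thm:mc}. Both $Z$ and $S$ are computed by solving parity
games (Theorem~\ref{thm:mdp}). The problem therefore lies in
$\mathrm{P}^{\mathrm{NP}\cap\mathrm{coNP}}=\mathrm{NP}\cap\mathrm{coNP}$~\cite{Brassard}.
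\end{proof}

\end{document}
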